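# Bilevel Optimization with Few Inner Variables: Lower Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji's thesis shows that strongly-convex-strongly-convex bilevel optimization is harder than minimax optimization, and solves it with $\widetilde O(\mu_x^{-1/2}\mu_y^{-3/2})$ hypergradient estimates. Here $\mu_x$ and $\mu_y$ are the outer and inner strong-convexity parameters. Neither result accounts for the dimension $q$ of the inner variable. We prove that, up to logarithmic factors, the optimal number of hypergradient evaluations for deterministic algorithms is
$$\min\Big\{q+\sqrt{\frac{q}{\mu_x\mu_y}},\ \sqrt{\frac{1}{\mu_x\mu_y^3}}\Big\}.$$
The lower bound holds even if each query returns the exact inner solution and all derivatives of both objectives. Its instance reuses the same inner coordinates many times, so it can force far more than $q$ queries. The upper bound comes from a cutting-plane method. The same expression gives the total number of gradients and matrix-vector products when either $q$ or the inner condition number is bounded. In particular, for fixed $q$, the thesis's total complexity $\widetilde O(\mu_x^{-1/2}\mu_y^{-2})$ improves to $\widetilde O(\mu_x^{-1/2}\mu_y^{-1/2})$, and no further.

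## 1 Introduction

We study the bilevel problem
$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^q}g(x,y),\tag{1}$$
where $\Phi$ is $\mu_x$-strongly convex and $g(x,\cdot)$ is $\mu_y$-strongly convex with condition number $\kappa_y$. The two dimensions can be very different. In meta-learning with a shared embedding, for example, the inner variable is often only the last layer of a model.

Chapters 3 and 4 of Ji's thesis [1] give accelerated algorithms and a lower bound for (1). The algorithms pay for the smoothness parameter of $\Phi$, which is of order $\mu_y^{-3}$. The lower bound exceeds the minimax complexity $\widetilde\Theta(1/\sqrt{\mu_x\mu_y})$, but its instance has more inner coordinates than the algorithm has queries. It also has a quadratic $g$, and Section 4.4 of the thesis asks for harder instances whose Jacobians and Hessians vary. This leads to two questions.

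1. *How much can the upper bounds be improved when there are only $q$ inner variables?*
2. *How many inner variables does a non-quadratic instance need to be harder than minimax optimization, and to make the existing algorithms optimal?*

**Main Contributions.** The answers are expressed through
$$\mathcal T:=\min\Big\{q+\sqrt{\frac{q}{\mu_x\mu_y}},\ \sqrt{\frac1{\mu_x\mu_y^3}}\Big\}.\tag{2}$$

We first give an algorithm, CutBiO, that needs $\widetilde O(\mathcal T)$ hypergradient estimates in any outer dimension. At each point, $\Phi$ has a quadratic upper bound of curvature $O(1/\mu_y)$ along a subspace of codimension at most $q+1$. CutBiO exploits these subspaces without computing them, although they change from point to point.

We then prove a matching lower bound $\widetilde\Omega(\mathcal T)$ for every $q$. The instance has $\kappa_y\le3$, and the oracle may return full Jacobians, full Hessians and exact inner solutions. The main step is to write a hard convex function of many variables as a function of a smooth $q$-dimensional map, in such a way that querying the two factors separately gives no shortcut.

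**Table 1.** Total complexity of (1). The two earlier lower bounds use a quadratic $g$ and do not restrict $q$.

| Type | Reference | Complexity |
|---|---|---|
| Upper | AccBiO-BG [1, Theorem 6] | $\widetilde O(\sqrt{\kappa_y}\,\mu_x^{-1/2}\mu_y^{-3/2})$ |
| Upper | **CutBiO (Theorem 1)** | $\widetilde O(\min\{q,\sqrt{\kappa_y}\}\,\mathcal T)$ |
| Lower | [1, Theorem 8] | $\widetilde\Omega(\mu_x^{-1/2}\mu_y^{-1})$ |
| Lower | [3], with $\kappa_y\asymp1/\mu_y$ | $\Omega(\mu_x^{-1/2}\mu_y^{-3/2})$ |
| Lower | **Theorem 2**, every $q$, $\kappa_y\le 3$ | $\widetilde\Omega(\mathcal T)$ |

### 1.1 Related Works

**Complexity of bilevel optimization.** Ghadimi and Wang [4] gave finite-time guarantees for (1). The accelerated methods and lower bounds of [1] also appear in Ji and Liang [2]. Chen, Ji and Zhang [3] closed the gap for quadratic $g$, up to logarithms, when the dimensions are unrestricted. The minimax complexity is due to [5, 6].

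**Low-dimensional structure.** Cutting planes have been combined with gradient methods for min-min and saddle-point problems with one small block of variables [7, 8]. There the small block is a fixed set of coordinates. Lin and Zhang [9] minimize convex functions with $k$ unknown $L$-smooth pieces and quadratic growth $\mu$ in $\widetilde O(k\sqrt{L/\mu})$ queries. In (1), the directions of large curvature rotate with $x$, and there need not be finitely many pieces.

**Techniques.** CutBiO builds on the center-of-gravity method (see [10]), centroids of log-concave measures [11, 12], the serious and null steps of bundle methods [13], and acceleration by segment searches as in [14]. The lower bound starts from the shifted maximum and resisting oracle of Nemirovski and Yudin [15]. It uses local smoothing as in [16, 17] and functions that are flat near zero as in [18]. To our knowledge, the low-dimensional factorization and its realization by an inner problem are new.

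## 2 Preliminaries

### 2.1 Bilevel Problem Class

We use Assumptions 4–6 of [1]. As there, the Lipschitz parameters are treated as constants, and we set them to one.

**Definition 1.** Let $\mu_x,\mu_y\in(0,1]$ and $\kappa_y\ge1$. The class $\mathcal F_q(\mu_x,\mu_y,\kappa_y)$ consists of the pairs $(f,g)$ on $\mathbb R^p\times\mathbb R^q$, with $p$ arbitrary, such that:

- $\Phi$ is $\mu_x$-strongly convex, and $\mu_yI\preceq\nabla_y^2g\preceq\kappa_y\mu_yI$;
- $\nabla_xf$ and $\nabla_yf$ are 1-Lipschitz in each argument, and $\|\nabla_yf\|\le1$;
- the $p\times q$ matrix $\nabla_x\nabla_yg$ has norm at most 1, and both $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are 1-Lipschitz.

Let $x^*$ minimize $\Phi$. Algorithms are given a bound $B\ge\max\{1,\|x^*\|,\|y^*(0)\|\}$. The hypergradient is
$$\nabla\Phi(x)=\nabla_xf-\nabla_x\nabla_yg\,[\nabla_y^2g]^{-1}\nabla_yf,\tag{3}$$
with the right side evaluated at $(x,y^*(x))$. The map $y^*$ is $1/\mu_y$-Lipschitz, and $\nabla\Phi$ is $\Lambda$-Lipschitz with $\Lambda:=8/\mu_y^3$ [1, proof of Theorem 6].

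### 2.2 Complexity Measures

**Definition 2.** Consider a deterministic algorithm that finds $\bar x$ with $\Phi(\bar x)-\Phi(x^*)\le\epsilon$.

- Its *total complexity* is its number of gradients, Jacobian-vector products and Hessian-vector products. A gradient evaluation also returns the function value.
- Its *strong complexity* is its number of calls to the *strong oracle*. Given $(x,y)$, this oracle returns $y^*(x)$ and the values and all existing derivatives of $f$ and $g$ at $(x,y)$.

A lower bound on the strong complexity also bounds the total complexity. Two strong calls give $\Phi(x)$ and $\nabla\Phi(x)$ exactly. We make no span assumption, and computation between queries is not counted. Tildes hide factors polylogarithmic in $q,\kappa_y,B,1/\mu_x,1/\mu_y$ and $1/\epsilon$.

## 3 Cutting-Plane Bilevel Optimization Algorithm: CutBiO

Say that $\Phi$ has *property $(k,L)$* if for every $a\in\mathbb R^p$ there is a subspace $V(a)$ of dimension at most $k$ such that
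$$\Phi(a+v)\le\Phi(a)+\tfrac L2\|v\|^2\qquad\text{for all }v\perp V(a).\tag{4}$$

**Proposition 1.** For every problem in $\mathcal F_q(\mu_x,\mu_y,\kappa_y)$, the function $\Phi$ has properties $(q+1,2/\mu_y)$ and $(1,\Lambda)$.

CutBiO uses whichever pair makes $k+\sqrt{kL/\mu_x}$ smaller, and sets
$$K=20+\Big\lceil\sqrt{\frac{L}{k\mu_x}}\Big\rceil,\qquad d=(K+1)k,\qquad T=\Big\lceil\frac{8300L}{\mu_xK}+2d\log\frac{Kd\Lambda}{L}\Big\rceil.\tag{5}$$

**Algorithm 1 (CutBiO).** Start with $x_0=0$ and $\Delta=\Lambda B^2/2$. Repeat the following stage while $\Delta>\epsilon$, and then output $x_0$.

1. Set $\delta=\Delta/K$, $\sigma=\Delta/(48\sqrt{L\delta})$ and $R=\sigma\sqrt T+\sqrt{2\Delta/\mu_x}$. Let $\gamma=\mathcal N(x_0,\sigma^2I)$, $a=x_0$ and $\mathcal C=\mathbb R^p$. In this stage, estimate values $\widehat\Phi$ within $\delta/2$ and hypergradients within $\nu=\min\{\sqrt{L\delta}/6,\ \delta/(4R)\}$.
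2. While $\gamma(\mathcal C)\ge e^{-T/3}$:
   - Let $z$ be the mean of $\gamma$ conditioned on $\mathcal C$.
   - By bisection, find $x$ on the segment $[a,z]$ with
$$\langle\nabla\Phi(x),a-x\rangle\ge-\delta,\qquad\langle\nabla\Phi(x),z-x\rangle\ge-\delta.\tag{6}$$
   - *Serious step:* if $\widehat\Phi(x)\le\widehat\Phi(a)-2\delta$, set $a\leftarrow x$.
   - *Null step:* otherwise, let $G$ estimate $\nabla\Phi(x)$ and set $\mathcal C\leftarrow\mathcal C\cap\{x':\langle G,x'-z\rangle<0\}$.
3. Set $x_0\leftarrow a$ and $\Delta\leftarrow\Delta/2$.

### 3.1 Convergence Analysis for CutBiO

**Theorem 1.** On $\mathcal F_q(\mu_x,\mu_y,\kappa_y)$, CutBiO finds an $\epsilon$-accurate point with $\widetilde O(\mathcal T)$ estimates of $\Phi$ and $\nabla\Phi$. Its complexities are:

- strong complexity: $\widetilde O(\mathcal T)$;
- gradients of $f$ and Jacobian-vector products: $\widetilde O(\mathcal T)$;
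- gradients of $g$ and Hessian-vector products: $\widetilde O(\min\{q,\sqrt{\kappa_y}\}\,\mathcal T)$.

The proof is in Appendix A. A stage has at most $K$ serious steps, and every cut lies within $3\sqrt{L\delta}$ of the current subspace $V(a)$. Localizing $x^*$ inside the sum of these subspaces costs about $Kk$ cuts. The remaining components cost about $L/(\mu_xK)$ cuts. The choice of $K$ balances the two.

## 4 Lower Bound for Every Inner Dimension

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $q\ge1$, $\mu_x,\mu_y\in(0,1]$ and $\ell=\log_2\frac2{\mu_x\mu_y}$. Suppose a deterministic algorithm makes $Q$ calls to the strong oracle, where
$$1\le Q\le c_0\,\mathcal T/\ell^2.$$
Then there is an instance in $\mathcal F_q(\mu_x,\mu_y,3)$, with $B=O((\mu_x\mu_y)^{-2})$, on which its output satisfies $\Phi(\bar x)-\Phi(x^*)\ge c_0/\ell^2$.

### Proof Sketch of Theorem 2

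The complete proof is in Appendix B.

**Step 1 (construct and factor a hard function).** We take a smoothed maximum $F$ of $Nm$ shifted coordinates, arranged in $N$ blocks of size $m\lesssim q$. Additional convex pieces ensure that only a bounded number of consecutive blocks produce large curvature at any point. A slowly varying function $A(x)$ locates these blocks. This gives $F=\Psi_0\circ h$, where $h$ has $O(m)$ components and derivatives bounded independently of $m$ and $N$.

**Step 2 (bound the information in a query).** Each block has a hidden orthonormal basis. An adversary can answer a query to both factors while fixing only a bounded number of basis vectors. Hence $\Omega(Nm)$ queries are needed.

**Step 3 (construct the bilevel instance).** The function $\Psi_0$ can be too sharply curved to serve as $f$. We split it into $\log_2m$ dyadic scales and let one extra inner coordinate compute each scale. The inner condition number stays at most 3.

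**Step 4 (choose the parameters).** The assumptions allow $m\lesssim\mu_y^{-2}$ and, up to logarithms, $mN^2\approx1/(\mu_x\mu_y)$. Thus $Nm\approx\sqrt{m/(\mu_x\mu_y)}$. A single block with linear $h$ gives the additive term $q$.

## 5 Optimality and Discussion

**Corollary 1.** Let $\kappa_y\ge3$ and $\epsilon<c_0/\ell^2$, and let $B$ be at least the bound in Theorem 2. The optimal strong complexity on $\mathcal F_q(\mu_x,\mu_y,\kappa_y)$ is $\widetilde\Theta(\mathcal T)$. If $q=O(1)$ or $\kappa_y=O(1)$, the optimal total complexity is also $\widetilde\Theta(\mathcal T)$.

**Optimality of AccBiO-BG.** The thesis establishes optimality for quadratic $g$ with $\kappa_y=O(1)$. Corollary 1 covers general $g$ in that regime, under the bounded gradient assumption. Up to logarithms, the guarantee of AccBiO-BG is then optimal exactly when
$$q\gtrsim\min\{\mu_y^{-2},\ \mu_x^{-1/2}\mu_y^{-3/2}\}.$$

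**Comparison to minimax optimization.** For fixed $q$ and any $\kappa_y$, problem (1) can be solved at the dimension-free minimax rate $\widetilde O(1/\sqrt{\mu_x\mu_y})$. For $q\le\min\{\mu_y^{-2},(\mu_x\mu_y)^{-1}\}$, its strong complexity exceeds that rate by a factor $\widetilde\Theta(\sqrt q)$. The lower bound of [1] is therefore reached with about $1/\mu_y$ inner variables, however small $\mu_x$ is.

## 6 Summary and Future Work

We determined the deterministic hypergradient complexity of (1) in every inner dimension, up to logarithms. Three questions remain. When both $q$ and $\kappa_y$ are large, our bounds on the total complexity differ by the cost $\min\{q,\sqrt{\kappa_y}\}$ of an inner solve. Our adversary uses exact orthogonality and does not cover randomized algorithms. Finally, CutBiO uses exact Gaussian integrals over polyhedra, so a practical method with the same guarantee would be of interest.

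## Appendix A: Proofs for Section 3

### A.1 Proof of Proposition 1

Property $(1,\Lambda)$ follows from smoothness, with $V(a)=\operatorname{span}\{\nabla\Phi(a)\}$.

For the other property, let $y_a=y^*(a)$. Let $V(a)$ be spanned by $\nabla_xf(a,y_a)$ and the columns of $\nabla_x\nabla_yg(a,y_a)$. For $v\perp V(a)$, the constant and linear Taylor terms of $\nabla_yg(a+v,y_a)$ vanish, so its norm is at most $\|v\|^2/2$. Strong convexity gives $\|y^*(a+v)-y_a\|\le\|v\|^2/(2\mu_y)$. Since $\|\nabla_yf\|\le1$,
$$\Phi(a+v)\le f(a+v,y_a)+\frac{\|v\|^2}{2\mu_y}\le\Phi(a)+\frac12\Big(1+\frac1{\mu_y}\Big)\|v\|^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

We use three standard facts.

- **(F1)** Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$ [11, Lemma 5.12].
- **(F2)** For jointly Gaussian centered variables, $\mathbb P(|X_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le a_i)$ [19].
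- **(F3)** If $X\sim\mathcal N(0,\sigma^2I)$ and $\mathcal S=-\mathcal S$, then $\mathbb P(X\in v+\mathcal S)\ge e^{-\|v\|^2/(2\sigma^2)}\mathbb P(X\in\mathcal S)$. This follows by averaging the density at $v+s$ and $v-s$.

Consider a stage with $\Phi(x_0)-\Phi(x^*)\le\Delta$, as holds initially. We show that it ends with a gap of at most $\Delta/2$.

**Step 1 (implement the segment search).** Put $\theta=(z-x_0)/\sigma^2$. Since $\gamma(\mathcal C)\ge e^{-T/3}$, Jensen's inequality gives
$$e^{\langle\theta,z-x_0\rangle}\le e^{T/3+\sigma^2\|\theta\|^2/2}.$$
Hence $\|z-x_0\|\le\sigma\sqrt T$. All the points $a,z,x,x^*$ therefore lie within distance $R$ of $x_0$.

Let $\varphi(s)=\Phi(a+s(z-a))$. Its derivative is $4\Lambda R^2$-Lipschitz and is estimated within $\delta/2$. Bisect $[0,1]$ a total of $\lceil\log_2(2+8\Lambda R^2/\delta)\rceil$ times. Keep the left half when the estimated derivative at the midpoint is nonnegative, and the right half otherwise. The final interval $[s_-,s_+]\ne[0,1]$ satisfies:

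- $s_-=0$ or $\varphi'(s_-)\le\delta/2$;
- $s_+=1$ or $\varphi'(s_+)\ge-\delta/2$;
- $\varphi'(s_+)-\varphi'(s_-)\le\delta/2$.

Take $s=0$ if $s_-=0$, and $s=s_+$ otherwise. Then $s\varphi'(s)\le\delta$ and $(1-s)\varphi'(s)\ge-\delta$, which is (6).

**Step 2 (count the steps).** A serious step lowers $\Phi(a)$ by at least $\delta$, so there are at most $K$ of them. By (F1), a null step multiplies $\gamma(\mathcal C)$ by at most $1-1/e<e^{-1/3}$. There are thus at most $T$ null steps.

**Step 3 (characterize the cuts).** Let $V$ be the sum of the spaces $V(a)$ over all values of $a$ in the stage. Then $\dim V\le d$.

At a null step, $\Phi(a)-\Phi(x)\le3\delta$. For $v\perp V(a)$, convexity, (4) and (6) give
$$\langle\nabla\Phi(x),v\rangle-\tfrac L2\|v\|^2\le\Phi(a)-\Phi(x)-\langle\nabla\Phi(x),a-x\rangle\le4\delta.$$
Maximizing over $v$ yields $\operatorname{dist}(\nabla\Phi(x),V)\le\sqrt{8L\delta}$. Also, (6) gives $\Phi(x)\le\Phi(a)+\delta$, so $\|\nabla\Phi(x)\|^2\le2\Lambda(\Delta+\delta)$. Including the estimation error and using $L\le\Lambda$, we obtain
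$$\operatorname{dist}(G,V)\le3\sqrt{L\delta},\qquad\|G\|\le2\sqrt{\Lambda\Delta}.\tag{7}$$

Suppose the final gap exceeds $\Delta/2$. Then every null step has $\Phi(x)-\Phi(x^*)\ge\Delta/2-3\delta$. By convexity, (6) and $K\ge20$,
$$\langle G,x^*-z\rangle\le-\Delta/2+3\delta+\delta+2R\nu\le-\Delta/4.$$
The final set $\mathcal C$ therefore contains $x^*+\mathcal S$, where
$$\mathcal S=\{v:|\langle G,v\rangle|<\Delta/4\text{ for every cut }G\}.$$

**Step 4 (bound the Gaussian measure).** Split $X\sim\mathcal N(0,\sigma^2I)$ into independent components $X_V\in V$ and $X_\perp\perp V$.

By (7), each $\langle G,X_\perp\rangle$ has standard deviation at most $\Delta/16$. By (F2), all of them have absolute value at most $\Delta/8$ with probability at least $0.95^T\ge e^{-T/18}$.

Again by (7), all $|\langle G,X_V\rangle|$ are below $\Delta/8$ if $\|X_V\|<3\sigma\sqrt{L/(K\Lambda)}$. A standard normal variable lies in $(-s,s)$ with probability at least $s/3$ for $s\le1$. Applying this to each coordinate of $X_V$ shows that the last event has probability at least $(L/(Kd\Lambda))^{d/2}$.

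Now (F3), the bound $\|x^*-x_0\|^2\le2\Delta/\mu_x$ and (5) give
$$-\log\gamma(\mathcal C)\le\frac{2304L}{\mu_xK}+\frac d2\log\frac{Kd\Lambda}L+\frac T{18}\le\frac T3.$$
This contradicts the stopping rule. Each stage thus halves the bound on the gap, using $\widetilde O(K+T)=\widetilde O(k+\sqrt{kL/\mu_x})=\widetilde O(\mathcal T)$ estimates. There are logarithmically many stages.

**Step 5 (implement an estimate).** Given $x$ and a tolerance $\theta_0$, compute $y$ within $\theta_0$ of $y^*(x)$. Then compute $v$ within $\theta_0$ of $[\nabla_y^2g(x,y)]^{-1}\nabla_yf(x,y)$. By Definition 1 and (3),
$$|f(x,y)-\Phi(x)|\le\theta_0,\qquad\|\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)v-\nabla\Phi(x)\|\le5\theta_0/\mu_y^2.$$
The required $1/\theta_0$ and the bound $\|y^*(x)\|\le B+(B+2R)/\mu_y$ are polynomial in the parameters.

Accelerated gradient descent solves both subproblems with $\widetilde O(\sqrt{\kappa_y})$ queries. Alternatively, the center-of-gravity method finds $y$ with $\widetilde O(q)$ queries [10], and $q$ Hessian-vector products determine the linear system. Each estimate also uses one gradient of $f$ and one Jacobian-vector product. $\blacksquare$

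## Appendix B: Proof of Theorem 2

### B.1 Supporting Lemma

Below, $C$ denotes absolute constants. Call a smooth map *$s$-regular* if its derivatives of orders $i=1,2,3$ have Euclidean operator norm at most $Cs^{1-i}$. This property is preserved by decreasing $s$, and by boundedly many sums, compositions and concatenations. Applying $s$-regular scalar functions coordinatewise also gives an $s$-regular map, in any dimension.

Fix an even $C^\infty$ function $\psi$ supported in $[-1/8,1/8]$ with $\int\psi^2=1$. Let $W_1,W_2,\dots$ be independent, each a sum of two independent variables with density $\psi^2$. For a finite list $z$ and $s>0$, define
$$\mathcal M_s(z)=\mathbb E\max_i(z_i+sW_i).$$
Call an entry *inactive* if $z_i\le\max z-s$.

**Lemma 1.** The function $\mathcal M_s$ is convex, nondecreasing and $s$-regular, with constants independent of the length of $z$. It satisfies $\max z\le\mathcal M_s(z)\le\max z+s/4$. Entries inactive at $z$ can be deleted without changing $\mathcal M_s$ near $z$.

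*Proof.* Everything except regularity follows from the definition, $\mathbb EW_i=0$ and $|W_i|\le1/4$.

Let $\varrho(z)=\prod_is^{-1}\psi^2(z_i/s)$, so that $\mathcal M_s=\max*\varrho*\varrho$. Under $\varrho$, the coordinates of $\nabla\log\varrho$ are independent and centered, with variance $4s^{-2}\int(\psi')^2$. Hence $\|\partial_v\varrho\|_{L^1}\le C/s$ for every unit vector $v$. Place one derivative on the 1-Lipschitz function $\max$ and at most one on each copy of $\varrho$. $\blacksquare$

Define the smooth convex ramp $r(t)=\mathbb E(t-\frac12+W_1)_+$. It vanishes for $t\le1/4$, has $0\le r'\le1$, and satisfies $(t-\frac12)_+\le r(t)\le t_+$. We use four more 1-regular scalar functions:

- $\beta(t)=r(t)-r(-t)$ vanishes near 0, and $|\beta(t)-t|\le1/2$.
- $\zeta(t)=t-r(t-25)+r(-t-25)$ is nondecreasing and equals $t$ on $[-25,25]$. Also $|\zeta|\le25.5$, and $\zeta(t)\le t$ for $t\ge-25$.
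- $\pi(t)=2r(|t|-20)$ vanishes on $[-20,20]$, and $\pi(t)\ge(2|t|-41)_+$.
- $\chi:\mathbb R\to[0,1]$ is a fixed smooth cutoff, equal to 1 on $[-72,72]$ and to 0 outside $(-73,73)$.

### B.2 Step 1: Construct and factor a hard function

Let $N\ge1$, $m=2^J\ge2$ and $p=2Nm$. Put $s_j=2^j/m$ for $0\le j\le J$. Let $\beta_0(t)=t$, and let $\beta_j(t)=s_j\beta(t/s_j)$ for $j\ge1$.

The hidden data are matrices $E_1,\dots,E_N\in\mathbb R^{p\times m}$ whose $Nm$ columns are orthonormal, and an orthonormal basis $b_{n,1},\dots,b_{n,m}$ of $\mathbb R^m$ for each block $n$. Set $a_k=1$ for $k<m$ and $a_m=\sqrt m$. Define
$$\xi_{n,k}=\frac{\langle b_{n,k},E_n^\top x\rangle}{a_k},\qquad t_n=\xi_{n,m},\qquad o_{n,k}=-n+1-\frac km,$$
$$z_{n,k}=\xi_{n,k}+o_{n,k},\qquad P_{n,k}=z_{n,k}+\tfrac12r(\xi_{n,k})+\tfrac12r(-t_n)-6.$$
The hard function is
$$F(x)=\mathcal M_{s_0}\big(z,\ \mathcal M_1(P)\big).\tag{8}$$

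**The first factor.** Let
$$A(x)=\mathcal M_1\big((\beta(t_n)-n)_{n\le N}\big),\qquad S(x)=\mathcal M_1(P,\ A-4).$$
The blocks with $n$ close to $-A(x)$ are copied into 150 slots, each a copy of $\mathbb R^m$:
$$u_i(x)=\sum_{n\equiv i\ (\mathrm{mod}\ 150)}\chi(A+n)\sum_{k=1}^ma_k\,\zeta(\xi_{n,k})\,b_{n,k},\qquad0\le i<150.$$
Set $h(x)=(\sqrt m\,A(x),\,S(x),\,u(x))\in\mathbb R^{150m+2}$.

**The second factor.** For an arbitrary $w=(\sqrt m\,\alpha,\sigma,u)\in\mathbb R^{150m+2}$ and $0\le j\le J$, set
$$\hat\xi_{n,k}=\frac{\langle b_{n,k},u_{n\bmod150}\rangle}{a_k},\qquad\hat z^{\,j}_{n,k}=\zeta(\beta_j(\hat\xi_{n,k}))+o_{n,k}-\pi(\alpha+n),$$
$$\Psi_j(w)=\mathcal M_{s_j}\big(\hat z^{\,j},\ \sigma,\ \alpha-2\big).\tag{9}$$

We call this the *block construction*. We also use a simpler *linear construction*, with $N=1$, $p=m$ and
$$h(x)=x,\qquad\Psi_j(w)=\mathcal M_{s_j}\big((\beta_j(\langle b_{1,k},w\rangle)-k/m)_{k\le m}\big),\qquad F=\Psi_0.$$

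**Lemma 2.** Both constructions have the following properties.

(a) $F$ is convex and $F=\Psi_0\circ h$.

(b) $h$ is 1-regular, $\Psi_j$ is $s_j$-regular, and $|\Psi_j-\Psi_0|\le s_j$.

(c) Let $F_\lambda=F+\frac\lambda2\|\cdot\|^2$ with $0<36\lambda mN^2\le1$. If $F(\bar x)\ge-N$, then $F_\lambda(\bar x)-\min F_\lambda\ge N$.

*Proof.* For the linear construction, (a) and (b) follow directly from Lemma 1. We prove them for the block construction.

Since $o_{n,k}\le1+\alpha+|\alpha+n|$, every $w$ and $j$ satisfy
$$\hat z^{\,j}_{n,k}\le\alpha+1+\zeta(\beta_j(\hat\xi_{n,k}))+\min\{|\alpha+n|,\ 41-|\alpha+n|\}.\tag{10}$$
In particular,
$$|\alpha+n|\ge71\quad\Longrightarrow\quad\hat z^{\,j}_{n,k}\le\alpha-3,\tag{11}$$
and such entries are inactive in (9).

**(a)** Convexity follows because $\mathcal M_s$ is convex and nondecreasing and each $P_{n,k}$ is convex.

Fix $x$ and put $Z=\max z$. Since $z_{n,m}=t_n-n$,
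$$\max_n(t_n-n)-\tfrac12\le A\le Z+1.\tag{12}$$
If $\max P\ge A-3$, then $S=\mathcal M_1(P)$. Otherwise both $S$ and $\mathcal M_1(P)$ are at most $A-2\le Z-1$, so both are inactive next to $z$. In either case,
$$F=\mathcal M_{s_0}(z,S).\tag{13}$$

Let $w=h(x)$ and $Z'=\max\{Z,S\}$. If $|A+n|\le72$, no other block contributes to the slot of block $n$, and $\hat\xi_{n,k}=\zeta(\xi_{n,k})$. We compare the lists in (9) and (13).

First suppose $z_{n,k}>Z'-1$. Since $S\ge P_{n,k}$, we have $r(\xi_{n,k})+r(-t_n)<14$. Thus $\xi_{n,k}<14.5$ and $t_n>-14.5$. By (12),
$$-15<A+n<z_{n,k}+n+2<18.$$
Moreover, $\xi_{n,k}>z_{n,k}+n-1>t_n-2>-17$. Therefore $\hat z^{\,0}_{n,k}=z_{n,k}$.

Now suppose $z_{n,k}\le Z'-1$. There are three cases:

- If $|A+n|\ge71$, then $\hat z^{\,0}_{n,k}\le A-3$ by (11).
- If $|A+n|<71$ and $\xi_{n,k}\le-25$, then (10) gives $\hat z^{\,0}_{n,k}\le A+1-25+20.5<A-3$.
- Otherwise $\zeta(\zeta(\xi_{n,k}))\le\xi_{n,k}$, so $\hat z^{\,0}_{n,k}\le z_{n,k}$.

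Since $A-2\le Z'-1$, the two lists have the same entries above $Z'-1$. All other entries are inactive, which proves (a).

**(b)** The linear maps $x\mapsto\xi$ and $x\mapsto t$ have norms at most 1 and $m^{-1/2}$. Hence $\sqrt m$ times a 1-regular function of $t$ is 1-regular in $x$. This covers $\sqrt m\,A$, each $\sqrt m\,\chi(A+n)$, and the vector $(r(-t_n))_{n,k}$, in which every value is repeated $m$ times. It follows that $P$ and $S$ are 1-regular.

The vector $\sum_ka_k\zeta(\xi_{n,k})b_{n,k}$ is 1-regular and has norm at most $C\sqrt m$. The derivatives of $\chi(A+n)$ are at most $C/\sqrt m$. By the product rule, their product is 1-regular. Only boundedly many such products are nonzero near any point, so $h$ is 1-regular.

By (11), $\Psi_j$ locally involves at most 142 blocks, which use distinct slots. On these blocks $w\mapsto\hat\xi$ has norm at most 1. The vector $(\pi(\alpha+n))_{n,k}$ is 1-regular because $\alpha=w_1/\sqrt m$. Thus $\Psi_j$ is $s_j$-regular. Finally, $|\beta_j(t)-t|\le s_j/2$ and $\zeta$ is 1-Lipschitz, so Lemma 1 gives $|\Psi_j-\Psi_0|\le s_j$.

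**(c)** In the block construction, take the least-norm $x$ with all $\xi_{n,k}=-6N$. Then $z_{n,k}\le-6N$ and $P_{n,k}\le-3N-6$. In the linear construction, take $x=-6\sum_kb_{1,k}$. In both cases $F(x)\le-3N$ and $\|x\|^2\le72mN^3$. Hence $\min F_\lambda\le-2N$. $\blacksquare$

### B.3 Step 2: Bound the information in a query

A *factor query* $(x,w)$ returns the values and all derivatives of $h$ at $x$ and of $\Psi_0,\dots,\Psi_J$ at $w$.

**Lemma 3.** Suppose a deterministic algorithm makes $Q'$ factor queries, where $358(Q'+1)<Nm$. In either construction, the hidden data can be chosen so that its output satisfies $F(\bar x)\ge-N$.

*Proof.* Consider the block construction. The adversary fixes the basis vectors of each block in order. A block is *complete* when all its vectors are fixed, and *open* when $E_n$ is fixed. Initially nothing is fixed. Let $n_0$ denote the first incomplete block.

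To *absorb* $v\in\mathbb R^m$ into an incomplete block means to fix its next basis vector so that $v$ lies in the span of the fixed vectors. All later basis vectors are then orthogonal to $v$.

On a query $(x,w)$ with $w=(\sqrt m\,\alpha,\sigma,u)$, the adversary does the following, skipping operations on complete blocks in items 1 and 2.

1. For each open block $n$, absorb $E_n^\top x$.
2. For each $n$ with $|\alpha+n|<71$, absorb $u_{n\bmod150}$ and then fix one more basis vector.
3. Update $n_0$ and open all remaining blocks $n\le n_0+73$. Choose the new columns orthogonal to the earlier columns and to all points $x$ queried so far, including the current one.

There is room for item 3 because $p=2Nm$. At most 74 blocks are both open and incomplete. A query therefore fixes at most $74+2\cdot142=358$ basis vectors, so $n_0\le N$ throughout.

A *completion* extends the fixed vectors to bases and chooses the remaining columns orthogonal to all queried points $x$. We show that any two completions give the same functions near the current query. The adversary can then answer using any completion.

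Call $(n,k)$ *hidden* if $E_n$ or $b_{n,k}$ is not fixed. For a hidden pair, $\xi_{n,k}(x)=t_n(x)=0$, and hence $A(x)\ge-n$. In particular, $A(x)\ge-n_0$.

*The function $A$.* If $(n,m)$ is hidden, $\beta(t_n)$ vanishes near $x$. So $A$ is determined there.

*The function $S$.* A hidden pair has $P_{n,k}\le-n-5\le(A-4)-1$, so this entry is inactive. A hidden $t_n$ enters the other entries of $P$ only through $r(-t_n)$, which vanishes near $x$.

*The function $u$.* A block that is not open has $A+n\ge74$ and contributes nothing near $x$. In an open block, $\zeta$ is the identity near the hidden coordinates. At a nearby point $x'$, these coordinates contribute
$$\chi(A(x')+n)\sum_{k\text{ hidden}}\langle b_{n,k},E_n^\top x'\rangle\,b_{n,k}.$$
The sum is the projection of $E_n^\top x'$ onto the orthogonal complement of the fixed vectors. It does not depend on the completion.

*The functions $\Psi_j$.* By (11), only the blocks treated in item 2 matter. Suppose such a block is still incomplete, and let $k_0$ index its last fixed vector. Then $\hat\xi_{n,k}=0$ for all $k\ge k_0$. For $j\ge1$, the terms $\beta_j(\hat\xi_{n,k})$ with $k>k_0$ vanish near $w$. For $j=0$ and $k>k_0$, we have $\hat z^{\,0}_{n,k}\le\hat z^{\,0}_{n,k_0}-s_0$, so these entries are inactive.

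Finally, treat the output as one more query and choose a completion. Then $t_{n_0}(\bar x)=0$, and $F(\bar x)\ge z_{n_0,m}=-n_0\ge-N$.

In the linear construction, $h$ is known. At each query, absorb $w$ and fix one more vector. The argument for $\Psi_j$ applies unchanged. Absorbing the output gives $\langle b_{1,m},\bar x\rangle=0$, so $F(\bar x)\ge-1$. $\blacksquare$

### B.4 Step 3: Construct the bilevel instance

Let $c\in(0,1)$ be a small absolute constant, and put $\eta=c/J$. Define $D_j=\eta(\Psi_{j-1}-\Psi_j)$ for $1\le j\le J$. For $v\in\mathbb R^J$, set
$$\mathcal G(w,v)=\tfrac12\|w\|^2+\tfrac12\|v\|^2+\sum_{j=1}^JD_j(w)\Big[\tfrac12D_j(w)-s_j\,\zeta(v_j/s_j)\Big].$$

By Lemma 2(b), the derivatives of $D_j$ of orders $i=0,\dots,3$ are at most $C\eta s_j^{1-i}$. Those of the bracket are at most $Cs_j^{1-i}$. Each summand thus has second derivative at most $C\eta$ and third derivative at most $C\eta/s_j$. For small $c$,
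$$\tfrac12I\preceq\nabla^2\mathcal G\preceq\tfrac32I,\qquad\|\nabla^3\mathcal G\|\le C\eta m.\tag{14}$$

Since $|D_j|\le2s_j$, the function $\zeta$ is the identity near $D_j(w)/s_j$. Direct differentiation then gives
$$\nabla\mathcal G(w,v)=(w,0)\qquad\text{whenever }v_j=D_j(w)\text{ for all }j.\tag{15}$$

Choose a scale $\tau$ such that
$$\tau\ge\max\{\mu_y,\ m\mu_y^2/c\},\qquad\text{with }\tau=1\text{ in the block construction}.\tag{16}$$
Put $\omega=c\tau/\mu_y\ge c$, and write the inner variable as $y=\omega\cdot(w,v)$. The instance is
$$\begin{aligned}g(x,y)&=2\mu_y\omega^2\big[\mathcal G(w,v)-\langle w,h(x/\tau)\rangle\big],\\ f(x,y)&=\frac{\mu_x}2\|x\|^2+\eta\,\omega\Big[\eta\,\Psi_J(w)+\sum_{j=1}^Jv_j\Big].\end{aligned}\tag{17}$$

By (14), (16) and Lemma 2(b), it has the following properties.

- The inner Hessian satisfies $\mu_yI\preceq\nabla_y^2g\preceq3\mu_yI$. Its Lipschitz constant is at most $C\mu_y\eta m/\omega\le Cm\mu_y^2/\tau\le Cc$.
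- The mixed derivative has norm at most $C\mu_y\omega/\tau=Cc$. Its Lipschitz constant is at most $Cc$ in the block construction and is zero in the linear one.
- The outer function is separable in $x$ and $y$. Since $s_J=1$, we have $\|\nabla_yf\|\le\eta(C\eta+\sqrt J)\le Cc$ and $\|\nabla_y^2f\|\le C\eta^2/\omega\le Cc$.

Fix $c$ so that all these bounds are at most 1.

By (15), the inner solution is $w=h(x/\tau)$ and $v_j=D_j(w)$. The sum in $f$ telescopes. Writing $\Gamma=1/(\mu_x\mu_y)$, Lemma 2(a) gives
$$\Phi(x)=\frac{\mu_x}2\|x\|^2+\eta^2\omega\,F(x/\tau)=\eta^2\omega\,F_\lambda(x/\tau),\qquad\lambda=\frac{J^2\tau}{c^3\Gamma}.\tag{18}$$
Thus $\Phi$ is $\mu_x$-strongly convex, and Definition 1 holds with $\kappa_y=3$.

The inner dimension is at most $152m$ in the block construction and $2m$ in the linear one. It can be increased by adding terms $\mu_yy_i^2/2$ to $g$.

Two factor queries simulate a strong call: one gives all derivatives at $(x,y)$, and a second at $w=h(x/\tau)$ gives $y^*(x)$. Lemmas 2(c) and 3 therefore imply, for $Q\ge1$,
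$$36\lambda mN^2\le1\ \text{ and }\ 1100Q\le Nm\quad\Longrightarrow\quad\Phi(\bar x)-\Phi(x^*)\ge\eta^2\omega N\ge c^3/J^2\tag{19}$$
for some choice of the hidden data.

### B.5 Step 4: Choose the parameters

Let $c_1=c^4/300$ and $\bar q=\min\{q,\mu_y^{-2}\}$. In this notation, $\mathcal T=\min\{q+\sqrt{q\Gamma},\ \sqrt\Gamma/\mu_y\}$. We take $c_0$ sufficiently small in terms of $c$.

**Case 1: $q\ge\Gamma/\ell^2$.** Here $\mathcal T\le2\ell q$. Use the linear construction, with $m$ the largest power of two not exceeding $c_1\mathcal T/\ell^2$ and $\tau=\mu_y+m\mu_y^2/c$.

If $c_0\le c_1/2200$, then $m\ge1100Q$. We also have $2m\le q$, $J\le2\ell$ and $m\mu_y\le c_1\sqrt\Gamma/\ell^2$. Hence
$$36\lambda m\le\frac{144\ell^2}{c^4\Gamma}\big(m\mu_y+m^2\mu_y^2\big)\le\frac{288c_1}{c^4}\le1,$$
and (19) applies.

**Case 2: $q<\Gamma/\ell^2$ and $c_1\bar q\ge2$.** Here $\mathcal T\le2\sqrt{\bar q\Gamma}$. Use the block construction, with $\tau=1$ and $m$ the largest power of two not exceeding $c_1\bar q$.

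Then $152m\le q$, condition (16) holds, and $J\le\ell$. Moreover, $36\lambda m\le36c_1/c^3\le1$, so $N=\lfloor(36\lambda m)^{-1/2}\rfloor$ is positive. It satisfies
$$Nm\ge\frac1{12}\sqrt{\frac m\lambda}\ge\frac{\sqrt{c^3c_1\bar q\,\Gamma/2}}{12\,\ell}\ge1100Q$$
for small $c_0$. Again (19) applies.

**Case 3: $q<\Gamma/\ell^2$ and $c_1\bar q<2$.** Here $\mathcal T=O(\sqrt\Gamma)$, and one inner variable suffices. Take $F$ from (8) with $m=2$, so that $F$ is 1-regular, and set
$$g(x,y)=\frac{\mu_y}2y^2-c\,yF(x),\qquad f(x,y)=\frac{\mu_x}2\|x\|^2+y.$$
For small $c$, this pair satisfies Definition 1, and $\Phi=(c/\mu_y)F_\lambda$ with $\lambda=1/(c\Gamma)$. Since $F=\Psi_0\circ h$, two factor queries again simulate a strong call.

Take $N=\lfloor\sqrt{c\Gamma/72}\rfloor$. The assumption $1\le Q\le c_0\mathcal T$ gives $2N\ge1100Q$ for small $c_0$. Lemmas 2(c) and 3 then yield a gap of at least $c$.

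In all three cases the gap is at least $c^3/(4\ell^2)\ge c_0/\ell^2$. It remains to bound $B$. Since $\nabla_xf(0,\cdot)=0$, equation (3) gives $\|x^*\|\le\|\nabla\Phi(0)\|/\mu_x\le\Gamma$. In Cases 1 and 2, $\|y^*(0)\|\le C\omega\sqrt m=O(\Gamma^2)$. In Case 3, $|y^*(0)|=O(\Gamma)$. $\blacksquare$
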